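# Sharp Complexity Orders of Stationary Nonsmooth Equations-Based Algorithms for Strongly Convex ℓ₁-Norm Minimization

Claude

*Autonomous unpublished manuscript*

Wu and Sun (2012) recast ℓ₁-regularized least squares as a nonsmooth equation $H^\tau(x)=0$ and solved it by low-storage methods that use only values of $H^\tau$. We determine how the speed of constant-coefficient methods of this kind depends on the number of past iterates they use. Let the Hessian of the least squares term have spectrum in $[\mu,L]$ with $\mu>0$, let $\kappa=L/\mu$, and let $1/L\le\tau\le1/\mu$. In the worst case over problems and starting points, the asymptotic number of evaluations per digit has order $\kappa$ for the best one-step method, $\sqrt\kappa\min\{\sqrt{\tau L},1/\sqrt{\tau\mu}\}$ for the best two-step method, and $\sqrt\kappa$ for the best method with three or more steps. At $\tau=1/\sqrt{\mu L}$ these orders are $\kappa$, $\kappa^{3/4}$, and $\kappa^{1/2}$. The two-step lower bound comes from explicit periodic orbits, and the three-step upper bound from a new algorithm.

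## 1. Introduction

The subject of this paper is the problem

$$\min_x F(x)\triangleq\frac12\|Ax-b\|^2+\rho\|x\|_1,\tag{1.1}$$

with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\rho\ge0$. Following Xiao et al. [1], Wu and Sun [2] replaced (1.1) by a system of nonsmooth equations. In terms of the soft thresholding map $S_K(w)_i=\operatorname{sign}(w_i)\max\{|w_i|-K,0\}$, their system is

$$H^\tau(x)\triangleq x-S_{\tau\rho}\big(x-\tau A^T(Ax-b)\big)=0,\qquad\tau>0.\tag{1.2}$$

Their algorithms store a few vectors and see the problem only through $H^\tau$. The convergence theorem for their modified method assumes $\tau\le1/\|A\|^2$, whereas their compressed sensing experiment takes $\tau=7$ with $\|A\|=1$. This raises two questions. How fast can (1.2) be solved when $\tau$ is large, and how much storage does that speed require?

We answer both questions for stationary methods. Given $0<\mu\le L$, let $\mathcal P(\mu,L)$ consist of the problems (1.1), of all dimensions, with $\mu I\preceq A^TA\preceq LI$. Put $\kappa=L/\mu$. A *$q$-step method* is a recurrence

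$$x_{k+1}=\sum_{j=0}^{q-1}\big(\theta_jx_{k-j}-\gamma_jH^\tau(x_{k-j})\big),\qquad\sum_{j=0}^{q-1}\theta_j=1,\tag{1.3}$$

whose real coefficients depend only on $\mu,L,\tau$. The case $q=2$ contains the heavy-ball and Nesterov iterations for $H^\tau$ with any constant momentum and relaxation.

The *factor* of a method is the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over $\mathcal P(\mu,L)$ and all $x_0,\dots,x_{q-1}$, where $x^*$ is the solution. Let $R_q$ be the infimum of the factors of $q$-step methods, and let $\mathcal C_q=1/(1-R_q)$. This measures the asymptotic number of evaluations per digit. We prove that for $1/L\le\tau\le1/\mu$, up to absolute constants,

$$\mathcal C_1\asymp\kappa,\qquad \mathcal C_2\asymp\sqrt\kappa\,\min\Big\{\sqrt{\tau L},\frac1{\sqrt{\tau\mu}}\Big\},\qquad \mathcal C_q\asymp\sqrt\kappa\quad(q\ge3).\tag{1.4}$$

Thus a three-step method loses nothing in order as $\tau$ grows from $1/L$ to $1/\mu$, while the best two-step method loses a factor as large as $\kappa^{1/4}$.

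Short steps are well understood. Iterative shrinkage [3] with $\tau=1/L$ is accelerated by a single momentum term [4, 5]. The order $\sqrt\kappa$ is optimal in high dimension even for $\rho=0$ and adaptive methods [5, 6]. Patrinos and Bemporad [7] showed that for $\tau<1/L$ the residual is a scaled gradient of a smooth convex function. Upadhyaya et al. [8] recently gave an optimal composite method and its stationary limit, with the proximal parameter chosen by the method.

Less is known about long steps. Giselsson [9] allowed $\tau<4/L$ in relaxed iterations, and Abbas and Attouch [10] studied the continuous forward-backward flow with an unrestricted step. Hurault et al. [11] treated plug-and-play restoration, where the proximal parameter cannot be changed. Their scheme calls the gradient and the proximal map separately.

Arjevani et al. [12] developed lower bounds for stationary recurrences on quadratics. Lessard et al. [13] found a cycle of the heavy-ball method, and Goujaud et al. [14] used harmonic cycles to show that it cannot accelerate on smooth strongly convex functions. We follow their strategy of showing that coefficients which are fast on quadratics produce a cycle elsewhere. In their setting another two-step method, Nesterov's, does accelerate, whereas our bound covers every two-step method. Poon and Liang [15] observed that three-point extrapolation helps on spiral trajectories. We know of no published worst-case separation between two and three steps for (1.2), nor of a published $O(\sqrt\kappa)$ bound from values of $H^\tau$ alone when $\tau L$ is unbounded.

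Section 2 gives two properties of the equation. Section 3 presents the algorithms and proves the upper bounds in (1.4). Section 4 constructs the cycles and proves the lower bounds. Section 5 applies the three-step method to matrices with fewer rows than columns.

For a positive semidefinite matrix $P$ we write $\|z\|_P^2=\langle Pz,z\rangle$. The convex conjugate of $g$ is denoted by $g^*$.

## 2. Preliminaries

From now on $A^TA\preceq LI$, $1/L\le\tau\le1/\mu$, and $H=H^\tau$. Set

$$\alpha=\tau\mu\le1,\qquad\beta=\tau L\ge1,\qquad B=\tau A^TA,\qquad c=\tau A^Tb,$$

so that

$$H(x)=x-S_{\tau\rho}\big((I-B)x+c\big).\tag{2.1}$$

Let $x^*$ solve (1.1), let $F^*=F(x^*)$, and define

$$g(x)=\tau\rho\big(\|x^*+x\|_1-\|x^*\|_1\big)+\langle Bx^*-c,x\rangle .$$

By optimality, $g\ge0=g(0)$, and hence also $g^*\ge0$. In this section and in the proofs of Section 3 we move the origin to $x^*$. Then

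$$\tau\big(F(x)-F^*\big)=\tfrac12\|x\|_B^2+g(x).\tag{2.2}$$

An explicit step on a quadratic can be read as an implicit step in another metric, as in [3]. We need the following version.

**Proposition 2.1.** *Let $p=x-H(x)$, $\sigma=x-Bx-p$, and $0<\xi<1$. Put $X=(1-\xi)x+\xi p$ and $M=(I-\xi B)/(1-\xi)$. Then $\sigma\in\partial g(p)$ and*

$$-\sigma=BX+M(p-X).\tag{2.3}$$

*Proof.* The inclusion is the optimality condition for soft thresholding. For (2.3), add $BX=Bx+\xi B(p-x)$ and $M(p-X)=(I-\xi B)(p-x)$. □

Fix $t,\delta\in(0,1)$, and put $h=t/(1-t)$ and $r=1-\delta$. For a scalar or vector sequence $z$, define

$$(Dz)_k=\frac{z_k-z_{k-1}}h,\qquad D_\delta=D+\delta .$$

Thus $1+D=D_\delta+r$, and $(1+D)a=p$ means $a_k=(1-t)a_{k-1}+tp_k$. A sequence written without an index is evaluated at $k$. For $P\succeq0$, convexity of $\|\cdot\|_P^2$ gives

$$\langle PD_\delta z,z\rangle\ge\tfrac12D_\delta\|z\|_P^2+\tfrac\delta2\|z\|_P^2.\tag{2.4}$$

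The next inequality is of the kind used for monotone feedback systems by Zames and Falb [16]; see also [13]. It shows that $(1+D)\sigma$ can serve as a subgradient at the running average of the points $p_k$.

**Proposition 2.2.** *Suppose $\sigma_k\in\partial g(p_k)$ and $(1+D)a=p$ for $k\ge0$. Let $\nu\in\{0,1\}$, and define*

$$\Gamma=g(a)+g^*(\sigma)-\langle\sigma,a\rangle,\qquad V=g(a)+\nu\big[r(1-t)\Gamma+\delta g^*(\sigma)\big].$$

*Then $V\ge g(a)$, and for $k\ge1$,*

$$\big\langle(1+D)^\nu\sigma,\ D_\delta a\big\rangle\ge D_\delta V.\tag{2.5}$$

*Proof.* Fenchel's inequality gives $\Gamma\ge0$, so $V\ge g(a)$. Convexity gives $g(p)\ge(1+D)g(a)$. Since $\langle\sigma,p\rangle=g(p)+g^*(\sigma)$ and $Da=p-a$, we obtain

$$\langle\sigma,p\rangle\ge(1+D)g(a)+g^*(\sigma),\qquad\langle\sigma,Da\rangle\ge Dg(a)+\Gamma.\tag{2.6}$$

From $p_k\in\partial g^*(\sigma_k)$ we have $\langle D\sigma,p\rangle\ge Dg^*(\sigma)$. Therefore

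$$D\Gamma=Dg(a)+Dg^*(\sigma)-\langle\sigma,Da\rangle-\langle D\sigma,a_{k-1}\rangle\le-\Gamma+\langle D\sigma,p_k-a_{k-1}\rangle .$$

As $Da=(1-t)(p_k-a_{k-1})$, this says $\langle D\sigma,Da\rangle\ge(1-t)(1+D)\Gamma$. Now $D_\delta a=rDa+\delta p$, so

$$\begin{aligned}\langle\sigma,D_\delta a\rangle&\ge D_\delta g(a)+\delta g^*(\sigma),\\ \langle D\sigma,D_\delta a\rangle&\ge r(1-t)(1+D)\Gamma+\delta Dg^*(\sigma).\end{aligned}$$

The first line proves (2.5) for $\nu=0$. For $\nu=1$, add the two lines and use $(1+D)z\ge D_\delta z$ for the nonnegative sequence $z=r(1-t)\Gamma+\delta g^*(\sigma)$. □

## 3. Algorithms and Their Convergence

All upper bounds in (1.4) come from one scheme, which averages the points $x_k-H(x_k)$ repeatedly and then extrapolates. It has two switches, $\nu$ and $\vartheta$. The first replaces $\beta$ by $\sqrt\beta$ in the complexity, and the second replaces $1/\alpha$ by $1/\sqrt\alpha$. Each adds one stored vector.

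**Algorithm 3.1** (repeated averaging method). Choose $\nu,\vartheta\in\{0,1\}$ and set

$$\begin{gathered}q=1+\nu+\vartheta,\qquad t=(9\beta)^{-1/(1+\nu)},\qquad\delta=(\alpha/144)^{1/(1+\vartheta)},\qquad r=1-\delta,\\ \eta=(2r)^\nu,\qquad\omega=\vartheta(1+\eta r^2),\qquad\xi=\omega t^{q-1}+(1-\omega)t^q .\end{gathered}\tag{3.1}$$

Take $v^1_{-1}=\dots=v^q_{-1}=x_0$ and $k:=0$.

*Step 1.* Put $\hat v^0=0$ and $\hat v^j=(1-t)v^j_{k-1}+t\hat v^{j-1}$ for $j=1,\dots,q$. Let

$$x_k=\frac{\omega\hat v^{q-1}+(1-\omega)\hat v^q}{1-\xi}.$$

*Step 2.* Evaluate $p_k=x_k-H(x_k)$.

*Step 3.* Put $v^j_k=\hat v^j+t^jp_k$ for $j=1,\dots,q$. Increase $k$ by one and return to Step 1.

*Remark 3.2.* (i) Step 1 forms an affine combination of the $v^j_{k-1}$. Hence it returns $x_0$ when $k=0$, and the algorithm commutes with translations.

(ii) The parameters satisfy $h\le1/2$, $\delta\le1/12$, $1\le\eta\le2$, and $0<\xi\le3t^{1+\nu}=1/(3\beta)$. In particular, $0\preceq M\preceq\frac32I$ in Proposition 2.1.

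(iii) With $v^0=p$ and $X=(1-\xi)x+\xi p$, Steps 1 and 3 are equivalent to

$$(1+D)v^j=v^{j-1}\quad(1\le j\le q),\qquad X=(1+\omega D)v^q.\tag{3.2}$$

For the analysis, put $\zeta=1-\vartheta\eta r\delta\in[5/6,1]$ and $\lambda_0=\zeta-r^{1+\nu}$. The four cases are listed in Table 1. In each of them, $0<\lambda_0\le3\delta^{1+\vartheta}$.

Table 1: The four cases of Algorithm 3.1.

| $(\nu,\vartheta)$ | $q$ | $t\delta$ | $\lambda_0$ |
|---|---|---|---|
| $(0,0)$ | 1 | $1/(1296\kappa)$ | $\delta$ |
| $(0,1)$ | 2 | $\sqrt\alpha/(108\beta)$ | $\delta^2$ |
| $(1,0)$ | 2 | $\alpha/(432\sqrt\beta)$ | $2\delta-\delta^2$ |
| $(1,1)$ | 3 | $1/(36\sqrt\kappa)$ | $3\delta^2-2\delta^3$ |

Let $a=v^1$ and $u=D_\delta a=p-ra$. Let $\chi=a-rv^2$ if $\vartheta=1$, and $\chi=0$ otherwise. With $\sigma=x-Bx-p$ and $V$ as in Proposition 2.2, define

$$E=V+\frac\zeta2\|a\|_B^2+\frac\nu2\|u\|_M^2+\frac{\eta r}2\|\chi\|_{M+B}^2 .$$

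By (2.2),

$$\tau\big(F(a_k)-F^*\big)\le\tfrac65E_k.\tag{3.3}$$

**Lemma 3.3.** *For arbitrary initial vectors $v^1_{-1},\dots,v^q_{-1}$ and all $k\ge1$,*

$$(D_\delta E)_k\le18\,\delta^{2+\vartheta}\|a_{k-1}\|_M^2.\tag{3.4}$$

*Proof.* By (3.2), $(1+D)^\nu X$ equals $a$ if $\vartheta=0$, and equals $a+\eta r^2(a-v^2)$ if $\vartheta=1$. In the latter case $r(a-v^2)=\chi-\delta a$. Using also $p=u+ra$, we find in all cases

$$(1+D)^\nu X=\zeta a+\eta r\chi,\qquad(1+D)^\nu p=\nu D_\delta u+\eta u+r^{1+\nu}a .$$

Applying $(1+D)^\nu$ to (2.3) therefore gives

$$(1+D)^\nu\sigma+\zeta Ba+\nu MD_\delta u+\eta rB\chi+\eta M(u-r\chi)=\lambda_0Ma.\tag{3.5}$$

Take the inner product with $u=D_\delta a$. By (2.5) and (2.4), the first three terms contribute at least

$$D_\delta\Big(V+\frac\zeta2\|a\|_B^2+\frac\nu2\|u\|_M^2\Big).$$

If $\vartheta=0$, the other two terms on the left contribute $\eta\|u\|_M^2$. If $\vartheta=1$, then $u=(1+D)\chi=D_\delta\chi+r\chi$, and (2.4) yields

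$$\begin{aligned}\langle B\chi,u\rangle&\ge\tfrac12D_\delta\|\chi\|_B^2,\\ \langle M(u-r\chi),u\rangle&\ge\tfrac r2D_\delta\|\chi\|_M^2+\|u-r\chi\|_M^2+\tfrac{r\delta}2\|\chi\|_M^2\\&\ge\tfrac r2D_\delta\|\chi\|_M^2+\tfrac\delta4\|u\|_M^2 .\end{aligned}$$

The last step uses $\|u\|_M^2\le2\|u-r\chi\|_M^2+2r^2\|\chi\|_M^2$. Since $\eta\ge1$, both cases give

$$D_\delta E+\tfrac14\delta^\vartheta\|u\|_M^2\le\lambda_0\langle Ma,u\rangle.\tag{3.6}$$

Finally, $(1+h\delta)a_k=a_{k-1}+hu_k$ and $\lambda_0h\le\delta^\vartheta/8$. The right side of (3.6) is thus at most

$$\lambda_0\|a_{k-1}\|_M\|u\|_M+\tfrac18\delta^\vartheta\|u\|_M^2\le2\lambda_0^2\delta^{-\vartheta}\|a_{k-1}\|_M^2+\tfrac14\delta^\vartheta\|u\|_M^2 .$$

Inequality (3.4) follows from $\lambda_0\le3\delta^{1+\vartheta}$. □

The convergence theorem needs only quadratic growth on one level set.

**Theorem 3.4.** *Let $A^TA\preceq LI$ and $1/L\le\tau\le1/\mu$, and put $\Lambda=3(F(x_0)-F^*)+18\beta^2L\|x_0-x^*\|^2$. Assume that*

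$$F(x)-F^*\ge\frac\mu2\|x-x^*\|^2\quad\text{whenever }F(x)-F^*\le\Lambda.\tag{3.7}$$

*Then Algorithm 3.1 satisfies $F(v^1_k)-F^*\le\Lambda(1-t\delta/2)^k$ for all $k\ge0$.*

*Proof.* We first bound $E_0$, with the origin at $x^*$. Let $J=\beta\|x_0\|$. We have $\|p_0+\sigma_0\|=\|(I-B)x_0\|\le J$ and $\langle p_0,\sigma_0\rangle=g(p_0)+g^*(\sigma_0)\ge0$. Hence $\|p_0\|,\|\sigma_0\|\le J$ and $\langle p_0,\sigma_0\rangle\le J^2/4$.

Each $v^j_0$ is a convex combination of $x_0$ and $p_0$. So $\|a_0\|\le J$, $\|u_0\|\le2J$, $\|\chi_0\|\le2J$, and

$$V_0\le2g(a_0)+2g^*(\sigma_0)+J^2\le2g(x_0)+\tfrac32J^2 .$$

The other three terms of $E_0$ are at most $\frac12\beta J^2$, $3J^2$, and $10\beta J^2$. Thus $E_0\le2g(x_0)+15\beta J^2$, which implies $\frac65E_0\le\tau\Lambda$.

Suppose $E_{k-1}\le E_0$. By (3.3), condition (3.7) applies at $a_{k-1}$ and gives

$$\|a_{k-1}\|_M^2\le\frac32\cdot\frac2\alpha\cdot\frac65E_{k-1}\le\frac4\alpha E_{k-1}.$$

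Since $\delta^{1+\vartheta}=\alpha/144$, Lemma 3.3 gives $(D_\delta E)_k\le\frac\delta2E_{k-1}$. Consequently

$$E_k\le\frac{1+h\delta/2}{1+h\delta}E_{k-1}\le\Big(1-\frac{t\delta}2\Big)E_{k-1}.\tag{3.8}$$

The result follows by induction and (3.3). □

**Corollary 3.5.** *For each $\nu,\vartheta\in\{0,1\}$ there is a $q$-step method, with $q=1+\nu+\vartheta$, whose factor on $\mathcal P(\mu,L)$ is at most $1-t\delta/4$.*

*Proof.* Eliminating the $v^j$ from (3.2) gives $(1+D)^qX=(1+\omega D)p$, that is,

$$(1+D)^q\big(x-\xi H(x)\big)=(1+\omega D)\big(x-H(x)\big).\tag{3.9}$$

Move all terms to the left. By the choice of $\xi$, the term $H(x_k)$ cancels and $x_k$ has coefficient $(1-\xi)t^{-q}\ne0$. The coefficients of $x_k,\dots,x_{k-q}$ sum to zero. So (3.9) has the form (1.3).

Consider any solution of (3.9). As $\omega\ne1$, there are polynomials $P_1,P_2$ with $P_1(z)(1+z)^q+P_2(z)(1+\omega z)=1$. The sequence $v=P_1(D)p+P_2(D)X$ satisfies $(1+D)^qv=p$ and $(1+\omega D)v=X$ for large $k$. Hence $v^j=(1+D)^{q-j}v$ satisfies (3.2) from some index on.

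On $\mathcal P(\mu,L)$ the growth inequality in (3.7) holds everywhere, so (3.8) holds for all large $k$. Thus $\|v^1_k\|=O((1-t\delta/4)^k)$. Since $1-t<1-t\delta/4$, the same estimate passes through (3.2) to each $v^j_k$, and then to $x_k$ by Step 1. □

## 4. Cycles and Lower Bounds

Every two-step method can be written, with real constants $d_0,s,\gamma$, as

$$x_{k+1}-2x_k+x_{k-1}+d_0(x_k-x_{k-1})+sH(x_k)+\gamma\big(H(x_k)-H(x_{k-1})\big)=0.\tag{4.1}$$

For a real frequency $\varphi$, put $\Delta=1-e^{-i\varphi}$ and

$$Q(\varphi)=s-|\Delta|^2+(d_0+\gamma)\Delta,\qquad Z(\varphi)=\frac{Q(\varphi)}{s+\gamma\Delta}.$$

Replace $H(x_k)$ in (4.1) by $x_k-p_k$, where $p$ is a given sequence. The resulting linear recurrence is satisfied by $x_k=\hat xe^{ik\varphi}$ and $p_k=\hat pe^{ik\varphi}$ exactly when

$$Q(\varphi)\hat x=(s+\gamma\Delta)\hat p.\tag{4.2}$$

For $\tau>1/L$ the matrix $I-B$ can be indefinite. We exploit this by placing one oscillation in a positive eigenspace of $I-B$ and another, of twice the frequency, in a negative eigenspace. Thresholding couples them so that neither decays.

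**Lemma 4.1.** *Let $N\ge20$ be even and $\varphi=2\pi/N$. Suppose that $Q$ has no real zero, that $Z_j=Z(j\varphi)$ is finite for $j=1,2$, and that*

$$0<\operatorname{Re}Z_1<\tfrac12,\qquad\operatorname{Re}Z_2<0,\qquad0<\operatorname{Im}Z_j\le\tfrac14|\operatorname{Re}Z_j|\quad(j=1,2).\tag{4.3}$$

*Then (4.1) has a nonconstant $N$-periodic orbit on a problem (1.1) with $\rho>0$ and $2N$ unknowns, for which the spectrum of $B$ lies in $[1-2\operatorname{Re}Z_1,\ 1-2\operatorname{Re}Z_2]$.*

*Proof.* Let $\psi(y)=\sin y+\frac12\sin2y=\sin y\,(1+\cos y)$. Then

$$\max\{\psi(y),0\}=\tfrac12\psi(y)+\tfrac12|\sin y|(1+\cos y).$$

On the grid $\varphi\mathbb Z$, write the discrete Fourier expansion of this function as

$$\max\{\psi(y),0\}=\operatorname{Im}\big(G_1e^{iy}+\tfrac12G_2e^{2iy}\big)+\psi_0(y),\tag{4.4}$$

where $\psi_0$ contains only the harmonics $0,3,\dots,N/2$. Since $|\sin y|(1+\cos y)$ is even, $\operatorname{Re}G_1=\operatorname{Re}G_2=\frac12$. The grid is invariant under $y\mapsto y+\pi$, and $\sum_{l=0}^{N/2}\sin(jl\varphi)=\cot(j\pi/N)$ for odd $j$. Therefore

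$$\begin{aligned}\operatorname{Im}G_1&=\frac1N\sum_{l=0}^{N-1}|\sin l\varphi|\cos^2l\varphi=\frac1{2N}\Big(\cot\frac\pi N+\cot\frac{3\pi}N\Big)>\frac18,\\ \operatorname{Im}G_2&=\frac2N\sum_{l=0}^{N-1}|\sin l\varphi|\cos2l\varphi=\frac2N\Big(\cot\frac{3\pi}N-\cot\frac\pi N\Big)<-\frac18 .\end{aligned}$$

The inequalities follow from $1/y-y/2\le\cot y\le1/y$ on $(0,1]$. By (4.3), we can now choose $r_1,r_2>0$ with

$$\frac{\operatorname{Im}G_j}{\frac12+r_j^2}=\frac{\operatorname{Im}Z_j}{\operatorname{Re}Z_j}.$$

With this choice the numbers

$$m_j\triangleq\frac{(1+r_j^2)Z_j}{G_j+r_j^2}=\frac{1+r_j^2}{\frac12+r_j^2}\operatorname{Re}Z_j\tag{4.5}$$

are real, and $2\operatorname{Re}Z_2<m_2<0<m_1<2\operatorname{Re}Z_1<1$.

Next we define the problem. Let $e_j=(e^{ijl\varphi})_{l=0}^{N-1}\in\mathbb C^N$ and $U_j=(e_j,r_je_j)\in\mathbb C^{2N}$. Let $\Pi_j$ be the orthogonal projector onto the real plane spanned by $\operatorname{Re}U_j$ and $\operatorname{Im}U_j$, extended complex linearly. The vectors $e_1,e_2,\bar e_1,\bar e_2$ are mutually orthogonal. Hence $\Pi_1\Pi_2=0$ and

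$$\Pi_j(G_je_j,r_je_j)=\frac{G_j+r_j^2}{1+r_j^2}U_j,\qquad\Pi_{3-j}(G_je_j,r_je_j)=0.\tag{4.6}$$

Put

$$W=m_1\Pi_1+m_2\Pi_2,\qquad w_k=\operatorname{Im}\sum_{j=1}^2\frac{e^{ijk\varphi}}jU_j,\qquad K=\max_k\|w_k\|_\infty .$$

Take $B=I-W$, $\tau\rho=K$, and $c=(K\mathbf 1,2K\mathbf 1)$, where $\mathbf 1\in\mathbb R^N$ is the vector of ones. The eigenvalues of $B$ are $1-m_1$, $1$, and $1-m_2$. They are positive and lie in the stated interval. These data are realized by $A=(B/\tau)^{1/2}$ and $b=(\tau A)^{-1}c$.

It remains to find the orbit. For $|w|\le K$ we have $S_K(w+K)=\max\{w,0\}$ and $S_K(w+2K)=w+K$. The first block of $w_k$ has entries $\psi((k+l)\varphi)$. So (4.4) gives

$$p_k\triangleq S_K(w_k+c)=\operatorname{Im}\sum_{j=1}^2\frac{e^{ijk\varphi}}j(G_je_j,r_je_j)+p_k',$$

where $p'_k=\big((\psi_0((k+l)\varphi))_l,\ K\mathbf 1\big)\in\ker W$.

Since $Q$ has no real zero, the linear recurrence driven by $p$ has a unique $N$-periodic solution. It is obtained from (4.2) frequency by frequency, and has the form

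$$x_k=\operatorname{Im}\sum_{j=1}^2\frac{e^{ijk\varphi}}{jZ_j}(G_je_j,r_je_j)+x'_k,\qquad x'_k\in\ker W .$$

By (4.5) and (4.6), $Wx_k=w_k$. Hence (2.1) gives $H(x_k)=x_k-p_k$, and $\{x_k\}$ satisfies (4.1). It is nonconstant because $\{w_k\}$ is. □

We now show that every two-step method that is too fast on linear problems satisfies the hypotheses of this lemma.

**Theorem 4.2.** *Let $1/L\le\tau\le1/\mu$ and*

$$\varepsilon=2000\max\Big\{\frac\alpha{\sqrt\beta},\frac{\sqrt\alpha}\beta\Big\}.$$

*Suppose that a two-step method has factor at most $1-\varepsilon$ on the problems in $\mathcal P(\mu,L)$ with $\rho=0$. Then it has a nonconstant periodic orbit on a problem in $\mathcal P(\mu,L)$ with $\rho>0$ and $0.32I\preceq\tau A^TA\preceq5I$. In particular, $R_2\ge1-\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1$. For $\lambda\in[\alpha,\beta]$, the scalar map $H(x)=\lambda x$ comes from a problem in $\mathcal P(\mu,L)$ with $\rho=0$. Put $d(\lambda)=d_0+\lambda\gamma$. The characteristic polynomial of (4.1) is then

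$$(z-1)^2+d(\lambda)(z-1)+\lambda sz .$$

Its roots $z_1,z_2$ are real or conjugate, and by assumption have modulus at most $1-\varepsilon$. For $\lambda=1$ its value at $e^{i\varphi}$ is $e^{i\varphi}Q(\varphi)$, so $Q$ has no real zero. Moreover,

$$\lambda s=|1-z_1||1-z_2|,\qquad d(\lambda)=1-z_1z_2\le|1-z_1|+|1-z_2| .$$

It follows that

$$\frac{\varepsilon^2}\alpha\le s\le\frac4\beta,\qquad0<d(\lambda)<2,\qquad d(\alpha)\le\frac{2\alpha s}\varepsilon.\tag{4.7}$$

In particular $\varepsilon^2\le4\alpha/\beta$. By the definition of $\varepsilon$, this forces $\alpha\le10^{-6}$ and $\beta\ge10^6$, and so $\sqrt s\le0.002$.

The function $d$ is affine. Interpolating between $\alpha$ and $\beta$ and using (4.7), we get, for $\alpha\le\lambda\le4$,

$$0<d(\lambda)\le\frac{2\alpha s}\varepsilon+\frac8\beta\le\sqrt s\Big(\frac{4\alpha}{\varepsilon\sqrt\beta}+\frac{8\sqrt\alpha}{\varepsilon\beta}\Big)\le0.006\sqrt s.\tag{4.8}$$

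Hence also $|\gamma|=|d(2)-d(1)|\le0.006\sqrt s$.

As $\sqrt s\le0.002$, there is an even $N\ge20$ for which $\varphi=2\pi/N$ lies in $[0.84\sqrt s,\,0.86\sqrt s]$. Let $\Delta_j=1-e^{-ij\varphi}$ and $\lambda_j=|\Delta_j|^2/s=4\sin^2(j\varphi/2)/s$. Then

$$0.70\le\lambda_1\le0.74,\qquad2.80\le\lambda_2\le2.96,\qquad Z_j=\frac{1-\lambda_j+d(1)\Delta_j/s}{1+\gamma\Delta_j/s}.$$

Since $|\Delta_j|\le2\sqrt s$, both $|d(1)\Delta_j/s|$ and $|\gamma\Delta_j/s|$ are at most $0.012$. Thus

$$|Z_j-(1-\lambda_j)|\le\frac{0.012\,(1+|1-\lambda_j|)}{0.988}<0.04 .$$

So $\operatorname{Re}Z_1\in[0.22,0.34]$, $\operatorname{Re}Z_2\in[-2,-1.76]$, and $|\operatorname{Im}Z_j|<0.04$. To find the sign of the imaginary part, write $Z_j=1+(d_0\Delta_j-|\Delta_j|^2)/(s+\gamma\Delta_j)$. By (4.8),

$$\operatorname{Im}Z_j=\frac{s\,d(\lambda_j)\sin j\varphi}{|s+\gamma\Delta_j|^2}>0 .$$

All conditions in (4.3) hold. Lemma 4.1 gives a periodic orbit for which the spectrum of $B$ lies in $[0.32,5]\subset[\alpha,\beta]$. A method with such an orbit has factor at least $1$, which proves the last assertion. □

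Combining the two sections gives (1.4).

**Theorem 4.3.** *Let $0<\mu\le L$ and $1/L\le\tau\le1/\mu$, and put $\Theta=\sqrt\kappa\min\{\sqrt{\tau L},1/\sqrt{\tau\mu}\}$. Then*

$$\frac\kappa2\le\mathcal C_1\le5184\,\kappa,\qquad\frac\Theta{2000}\le\mathcal C_2\le1728\,\Theta,\qquad\frac{\sqrt\kappa}2\le\mathcal C_q\le144\sqrt\kappa\quad(q\ge3).$$

*Proof.* We have $1/\Theta=\max\{\alpha/\sqrt\beta,\sqrt\alpha/\beta\}$. The upper bounds follow from Corollary 3.5 and Table 1. The lower bound on $\mathcal C_2$ is Theorem 4.2.

The other lower bounds are classical and use only $H(x)=\lambda x$ with $\lambda\in[\alpha,\beta]$. For $q=1$, the factor is at least $\max\{|1-\gamma_0\alpha|,|1-\gamma_0\beta|\}\ge(\kappa-1)/(\kappa+1)$.

For general $q$, start from $x_0=\dots=x_{q-1}=1$. Then $x_k=P_k(\lambda)$ for a polynomial of degree at most $k$ with $P_k(0)=1$. If the method has factor $R$, its companion matrix has spectral radius at most $R$ throughout $[\alpha,\beta]$. By compactness, $\max_{[\alpha,\beta]}|P_k|=O(\tilde R^k)$ for every $\tilde R>R$. The extremal property of Chebyshev polynomials bounds this maximum below by $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$. Hence $R\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$. □

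*Remark 4.4.* The two-step bound concerns constant coefficients and, as in [14], allows both starting points to be chosen. It does not cover the adaptive step sizes of [2]. The constants have not been optimized, and the separation between two and three steps appears only when $\tau L$ and $1/(\tau\mu)$ are both large.

## 5. Application to Compressed Sensing

In compressed sensing $m<n$, so the problem belongs to no class $\mathcal P(\mu,L)$. Theorem 3.4 still applies, by the following known error bound [17]. If $\rho>0$, then on every level set of $F$ there is $\mu>0$ such that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}F)^2$.

**Corollary 5.1.** *Suppose that $\rho>0$, $\|A\|^2\le L$, $\tau\ge1/L$, and (1.1) has a unique solution. For every $x_0$, some $\mu\in(0,1/\tau]$ satisfies (3.7). When run with any such $\mu$ and with $\nu=\vartheta=1$, Algorithm 3.1 satisfies*

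$$F(v^1_k)-F^*\le\Lambda\Big(1-\frac1{72}\sqrt{\frac\mu L}\Big)^k,\qquad k\ge0 .$$

*Proof.* The level $\Lambda$ does not depend on $\mu$. The error bound therefore supplies a $\mu$ satisfying (3.7), and we may decrease it so that $\mu\le1/\tau$. Apply Theorem 3.4 with $t\delta=\sqrt{\mu/L}/36$. □

Each iteration multiplies once by $A$ and once by $A^T$, and three vectors are carried to the next iteration. The method does require a valid value of $\mu$. When the solution is unique, the corollary covers the setting $AA^T=I$, $\tau=7$ used in [2]. We have not run numerical experiments.

## References

[1] Y. Xiao, Q. Wang, and Q. Hu, "Non-smooth equations based method for ℓ₁-norm problems with applications to compressed sensing," *Nonlinear Analysis*, vol. 74, pp. 3570–3577, 2011.

[2] L. Wu and Z. Sun, "New nonsmooth equations-based algorithms for ℓ₁-norm minimization and applications," *Journal of Applied Mathematics*, vol. 2012, Article ID 139609, 2012.

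[3] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Communications on Pure and Applied Mathematics*, vol. 57, pp. 1413–1457, 2004.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[6] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[7] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *Proceedings of the 52nd IEEE Conference on Decision and Control*, pp. 2358–2363, 2013.

[8] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

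[9] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, pp. 2199–2226, 2021.

[10] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, pp. 2223–2252, 2015.

[11] S. Hurault, A. Chambolle, A. Leclaire, and N. Papadakis, "A relaxed proximal gradient descent algorithm for convergent plug-and-play with proximal denoiser," arXiv:2301.13731, 2023.

[12] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *Journal of Machine Learning Research*, vol. 17, 2016.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

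[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[15] C. Poon and J. Liang, "Geometry of first-order methods and adaptive acceleration," arXiv:2003.03910, 2020.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[17] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Mathematical Programming*, vol. 165, pp. 471–507, 2017.
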